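\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ls}{L^{\star}}
\newcommand{\lb}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\svm}{f_{\D_n,\lb_n}}

\begin{document}

\title{Support Vector Machines for Additive Models:\\
Consistency without Integrable Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
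\maketitle

\begin{abstract}
\noindent
A support vector machine (SVM) whose kernel is a sum of $s$ kernels fits an additive model $f_1(x_1)+\dots+f_s(x_s)$. Christmann and Hable proved that, for a convex and Lipschitz continuous loss, its risk converges to the smallest risk in the model, provided that every component $f_j$ is integrable. This is a real restriction on the unknown distribution, even if the output variable is bounded.

We determine how far the restriction can be removed. For $s\le2$ and, e.g., Gaussian kernels, the SVM attains the smallest risk of all measurable additive functions under every distribution. For general $s$, we give an explicit condition on tail bounds for the components which is necessary and sufficient for consistency. If it fails, then no learning method with additive predictions is consistent. More generally, for every distribution with finite risk, no such method improves on the limiting risk of the SVM under all recodings of the input variables. In particular, additive models can be learned universally by additive predictors if and only if $s\le 2$. An SVM which also selects a clipping level needs no condition for any $s$.
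\end{abstract}

\section{Introduction}

Additive models are popular in regression and classification because the effect of each input variable can be inspected separately \citep{Stone1985,HastieTibshirani1990}. The input space is a product $\cX=\cX_1\times\dots\times\cX_s$, and predictions have the form
\begin{equation}\label{additive}
 f(x)=f_1(x_1)+\dots+f_s(x_s).
\end{equation}
Support vector machines (SVMs) fit such models without any change of the algorithm. If $k_j$ is a kernel on $\cX_j$, then the reproducing kernel Hilbert space (RKHS) $H$ of $k=k_1+\dots+k_s$ consists of additive functions. Hence the SVM
\begin{equation}\label{svm}
 f_{\D_n,\lb}:=\arg\min_{f\in H}\ \frac1n\sum_{i=1}^nL(x_i,y_i,f(x_i))+\lb\|f\|_H^2
\end{equation}
is additive.

The basic consistency result for this method is Theorem 3 of \citet{ChristmannHable2010}. Let the loss $L$ be convex and Lipschitz continuous, let $\lb_n\to0$ and $n\lb_n^2\to\infty$, and let the components range over sets $\cF_j$ of \emph{integrable} functions in which the RKHS of $k_j$ is dense. Then the risk of the SVM converges in probability to the smallest risk in $\cF_1+\dots+\cF_s$. Later work obtained learning rates under stronger assumptions. The components are square integrable and satisfy a source condition in \citet{ChristmannZhou2016}, and they lie in RKHSs in \citet{LvEtAl2018}. Other methods for additive models have been analysed for bounded components \citep{KlusowskiTian2024}, or under smoothness assumptions and bounds on the joint density of the inputs \citep{FerrereEtAl2026}. We know of no consistency result for general input distributions which dispenses with integrability of the components.

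For $s=1$, integrability is harmless because a predictor can be truncated. For $s\ge2$, large components can cancel each other, and truncating them may destroy the cancellation. It is therefore not clear whether SVMs are \emph{universally} consistent for additive models, that is, whether they attain the smallest risk of all measurable functions (\ref{additive}) under every distribution.

The present paper settles this question. Suppose that the kernels have large RKHSs, as Gaussian kernels do. For $s\le2$, the SVM is universally consistent. For general $s$, consider the model of all additive functions with $\P(|f_j(X_j)|>t)=O(G_j(t))$, and let $G_{(2)}(t)$ and $G_{(3)}(t)$ be the second and third largest of the numbers $G_j(t)$. We show that the SVM is consistent for this model under every distribution if and only if
\begin{equation}\label{tail}
 \liminf_{t\to\infty}\int_0^t\min\big\{G_{(2)}(t),\,G_{(3)}(r)\big\}\,dr=0 .
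\end{equation}
If (\ref{tail}) is violated, then every learning method with additive predictions fails, even if it may use non-integrable components. This follows from an optimality property of the SVM which holds distribution by distribution. The results apply to the pinball, $\epsilon$-insensitive, Huber, hinge and logistic losses.

The difference between two and three summands is known in probability theory. \citet{Simons1977} showed that the expectation of a sum is determined by the marginal distributions for two summands, but not for three. His proof for two summands clips both at the same level, and \citet{CoteWang2025} extend his approach to convex functions of the sum. Our sufficiency proof starts from this idea. \citet{PuccettiEtAl2019} proved that the value of an almost surely constant sum is determined by the marginals if all but two summands are integrable, or if all but one have tails $o(1/t)$. They also gave a counterexample built from powers of two, which is the prototype of our constructions. The analogues of their two conditions are special cases of (\ref{tail}). To our knowledge, the criterion (\ref{tail}), its necessity, and the lower bound for arbitrary learning methods are new.

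Section \ref{sec:background} fixes the notation and recalls the limiting risk of SVMs. Section \ref{sec:main} contains the results, including a clipped SVM which needs no tail condition. Examples follow in Section \ref{sec:examples} and a discussion in Section \ref{sec:discussion}. The proofs are collected in the Appendix.

\section{Background on support vector machines}\label{sec:background}

Let $\cX$ be a Polish space and let $\cY\subset\R$ be closed. The observations $(X_i,Y_i)$ are independent with common Borel distribution $\P$, and $\D_n$ is the empirical distribution of the first $n$ of them. A \emph{loss function} is a measurable map $L:\cX\times\cY\times\R\to[0,\infty)$. Throughout, $L(x,y,\cdot)$ is convex and Lipschitz continuous with a constant $|L|_1$ which does not depend on $(x,y)$.

To avoid moment conditions on $Y$, we follow \citet{ChristmannEtAl2009} and use the \emph{shifted loss} $\Ls(x,y,t):=L(x,y,t)-L(x,y,0)$. The shift does not change (\ref{svm}). The \emph{risk} of a measurable $f:\cX\to\R$ and the smallest risk in a set $\cF$ are
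\[
 \cR_\P(f):=\int\Ls(x,y,f(x))\,\P(d(x,y)),\qquad
 \cR^*_{\P,\cF}:=\inf_{f\in\cF}\cR_\P(f).
\]
Here $\cR_\P(f):=\infty$ if the positive part of the integrand is not integrable, and the value $-\infty$ is allowed. On $\cL_1(\P_\cX)$ the risk is finite, and
\begin{equation}\label{lip}
 |\cR_\P(f)-\cR_\P(g)|\le|L|_1\,\|f-g\|_{L_1(\P_\cX)} .
\end{equation}
The infimum over all measurable functions is the \emph{Bayes risk} $\cR_\P^*$, and a function which attains it is a \emph{Bayes function}.

Let $k$ be a continuous kernel with RKHS $H$ and $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$. The regularization parameters $\lb_n>0$ will satisfy
\begin{equation}\label{lambda}
 \lb_n\to0\qquad\text{and}\qquad n\lb_n\to\infty .
\end{equation}
The next theorem is essentially due to \citet{SridharanEtAl2008}. We include a short proof, which also covers the case $\cR^*_{\P,H}=-\infty$.

\begin{Theorem}\label{thm:limit}
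Under (\ref{lambda}), $\cR_\P(\svm)\to\cR^*_{\P,H}$ in probability for every $\P$. The convergence is almost sure if, in addition, $n\lb_n/\log n\to\infty$.
\end{Theorem}

Our concern is the size of this limit, compared with the smallest risk in an additive model and with what other methods can achieve.

\section{Support vector machines for additive models}\label{sec:main}

\subsection{Model and assumptions}

\textbf{Main assumptions}
{\itshape
\begin{enumerate}
\item[(i)] $\cX=\cX_1\times\dots\times\cX_s$ with Polish spaces $\cX_j$, and $\cY\subset\R$ is closed.
\item[(ii)] Each $k_j$ is a bounded continuous kernel on $\cX_j$ with RKHS $H_j$, and the SVM uses $k=k_1+\dots+k_s$.
\item[(iii)] $L$ is a convex and Lipschitz continuous loss as in Section \ref{sec:background}.
\end{enumerate}}

These assumptions are in force from now on. The RKHS of $k$ is $H=H_1+\dots+H_s$ \citep[Theorem 2]{ChristmannHable2010}. Let $\cA$ be the set of all functions (\ref{additive}) with measurable real-valued components, and let $\cB$ be the set of those with bounded measurable components. Then $H\subset\cB\subset\cA$.

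We write $\mu_j$ for the marginal distribution of $\P$ on $\cX_j$ and $\overline H_j$ for the closure of $H_j$ in $\cL_1(\mu_j)$. The kernel $k_j$ is called \emph{rich} if $\overline H_j=\cL_1(\mu_j)$ for every probability measure $\mu_j$. Gaussian RBF kernels on $\R^d$ are rich \citep[Theorem 4.63]{SteinwartChristmann2008}. If all kernels are rich, then (\ref{lip}) gives
\begin{equation}\label{HB}
 \cR^*_{\P,H}=\cR^*_{\P,\cB} .
\end{equation}

The following quantity measures how much cancellation can be lost by truncation. Given components $(f_j)_{j\in J}$ with $J\subset\{1,\dots,s\}$, let $M_1\ge M_2\ge\dots$ be the values $|f_j(x_j)|$, $j\in J$, in decreasing order, followed by zeros. Define
\[
 \Lambda_\P\big((f_j)_{j\in J}\big):=\liminf_{t\to\infty}\ \Ex_\P\big[\min\{M_3,t\}\,\mathbf 1_{\{M_2>t\}}\big].
\]
It vanishes if $|J|\le2$. By dominated convergence, it also vanishes if all but two of the components are integrable.

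\subsection{Consistency}

Let $\cF_0(\P)$ be the set of all $f=f_1+\dots+f_s\in\cA$ for which there is a set $J\subset\{1,\dots,s\}$ such that
\begin{equation}\label{admissible}
 f_j\in\overline H_j\ \text{ for }j\notin J,\qquad
 \overline H_j=\cL_1(\mu_j)\ \text{ for }j\in J,
\end{equation}
and $\Lambda_\P((f_j)_{j\in J})=0$. The components outside $J$ may be parametric, for example. Those in $J$ need not be integrable.

\begin{Theorem}[Consistency]\label{thm:consistency}
Let $\P$ be any distribution and let $H\subset\cF\subset\cF_0(\P)$. Under (\ref{lambda}),
\[
 \cR_\P(\svm)\longrightarrow\cR^*_{\P,\cF}\qquad(n\to\infty)
\]
in probability, and almost surely if $n\lb_n/\log n\to\infty$. In particular, if $s\le2$ and the kernels are rich, this holds with $\cF=\cA$ for every $\P$.

More generally, if $f\in\cA$ satisfies (\ref{admissible}) and $\Lambda_\P((f_j)_{j\in J})<\infty$, then
\begin{equation}\label{gap}
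 \cR^*_{\P,H}\le\cR_\P(f)+s^2|L|_1\,\Lambda_\P\big((f_j)_{j\in J}\big).
\end{equation}
\end{Theorem}

The choice $J=\emptyset$ recovers Theorem 3 of \citet{ChristmannHable2010}. Their Theorem 4, on the convergence of the SVM itself in quantile regression, extends in the same way: only the sum of the components has to be integrable. Put $d_0(f,g):=\int\min\{1,|f-g|\}\,d\P_\cX$.

\begin{Theorem}[Quantile regression]\label{thm:quantile}
Let $L(x,y,t)=\max\{\tau(y-t),(\tau-1)(y-t)\}$ with $\tau\in(0,1)$. Suppose that the conditional $\tau$-quantile function $f^*_\tau$ is almost surely unique and lies in $\cF_0(\P)\cap\cL_1(\P_\cX)$. Then, under (\ref{lambda}), $d_0(\svm,f^*_\tau)\to0$ in probability, and almost surely if $n\lb_n/\log n\to\infty$.
\end{Theorem}

\subsection{Optimality}

An SVM has bounded components, so its risk is never smaller than $\cR^*_{\P,\cB}$. One might hope to do better with a method which fits unbounded components. An \emph{additive learning method} consists of jointly measurable maps
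\[
 (\cX\times\cY)^n\times\cX_j\to\R,\qquad(D,x_j)\mapsto\hat f_{D,j}(x_j),
\]
for all $n\in\N$ and $1\le j\le s$, and it predicts by $\hat f_D=\hat f_{D,1}+\dots+\hat f_{D,s}$. Nothing else is required.

For a single $\P$, such a method can guess the right answer. We exclude guessing by allowing the input variables to be recoded. A \emph{recoding} is a map $\theta(x)=(\theta_1(x_1),\dots,\theta_s(x_s))$, where each $\theta_j:\cX_j\to\cX_j$ is Borel measurable and injective on a Borel set of full $\mu_j$-measure. Let $\P_\theta$ be the distribution of $(\theta(X),Y)$. By the Lusin--Souslin theorem \citep[\S\,15]{Kechris1995}, $\theta_j$ has a Borel left inverse on that set. Hence the possible joint distributions of $(Y,f_1(X_1),\dots,f_s(X_s))$ are the same under $\P$ and $\P_\theta$. The smallest risks in $\cA$ and $\cB$, and the Bayes risk, are thus unchanged if $L$ does not depend on $x$.

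\begin{Theorem}[Optimality of the SVM limit]\label{thm:optimal}
Let all $\cX_j$ be uncountable, let $L=L(y,t)$ not depend on $x$, and let $\P$ satisfy $\int L(y,0)\,d\P<\infty$. For every additive learning method and every $\ve>0$, there is a recoding $\theta$ with $\P(\theta(X)\ne X)<\ve$ such that, for data sets $D_n$ drawn from $\P_\theta$, almost surely
\[
 \cR_{\P_\theta}(\hat f_{D_n})\ \ge\ \cR^*_{\P_\theta,\cB}\qquad\text{for all }n\in\N .
\]
\end{Theorem}

By (\ref{HB}), an SVM with rich kernels attains this bound in the limit under every recoding.

We can now characterize the tail assumptions under which additive models can be learned. A \emph{tail bound} is a nonincreasing function $[0,\infty)\to[0,1]$ which tends to $0$. For tail bounds $G=(G_1,\dots,G_s)$, put
\[
 \cF_G(\P):=\big\{f_1+\dots+f_s\in\cA:\ \mu_j(|f_j|>t)=O(G_j(t))\text{ as }t\to\infty\text{ for all }j\big\}.
\]
This set contains $\cB$. Let $G_{(i)}(t)$ be the $i$-th largest of $G_1(t),\dots,G_s(t)$, with $G_{(i)}:=0$ for $i>s$.

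We call $L$ \emph{regular} if it does not depend on $x$ and there are finitely supported distributions $\Q_0,\Q_1$ on $\cY$ such that $t\mapsto\int L(y,t)\,\Q_i(dy)$ has a unique minimizer $t_i$, with $t_0\ne t_1$. For the pinball and Huber losses, take two Dirac measures. For the $\epsilon$-insensitive loss, take the uniform distributions on $\{t_i-\epsilon,t_i+\epsilon\}$. For the hinge and logistic losses, let the label $1$ have probabilities $1/3$ and $2/3$.

\begin{Theorem}[Exact tail condition]\label{thm:exact}
Let all $\cX_j$ be uncountable, let the kernels be rich, let $L$ be regular, and assume (\ref{lambda}). For tail bounds $G_1,\dots,G_s$, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition (\ref{tail}) holds.
\item[(ii)] For every $\P$, $\cR_\P(\svm)\to\cR^*_{\P,\cF_G(\P)}$ in probability.
\item[(iii)] There is an additive learning method such that, for every $\P$ and every real $r>\cR^*_{\P,\cF_G(\P)}$, we have $\P^n(\cR_\P(\hat f_{D_n})\le r)\to1$.
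\end{enumerate}
If (\ref{tail}) fails, there is a $\delta>0$ with the following property. For every additive learning method, there is a distribution $\P$ such that $Y$ takes finitely many values, $\cF_G(\P)$ contains a Bayes function which is almost surely bounded, and almost surely $\cR_\P(\hat f_{D_n})\ge\cR^*_\P+\delta$ for all $n$.
\end{Theorem}

The implication from (i) to (ii) uses neither regularity nor uncountability. For $s\ge3$, condition (\ref{tail}) fails for $G_j(t)=\min\{1,1/t\}$. In the setting of Theorem \ref{thm:exact}, we conclude: \emph{an additive learning method which attains $\cR^*_{\P,\cA}$ for every $\P$ exists if and only if $s\le2$, and then the SVM is such a method.}

\subsection{Clipping}

The obstruction disappears if the additive fit may be clipped. Let $T_ct:=\max\{-c,\min\{t,c\}\}$ and $\ell_n:=\lceil\log(n+1)\rceil$. Let $(\hat c_n,\hat g_n)$ minimize
\begin{equation}\label{clipped}
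 \cR_{\D_n}(T_cg)+\lb_n\|g\|_H^2\qquad\text{over }c\in\{1,\dots,\ell_n\},\ g\in H,
\end{equation}
up to an error of $1/n$. Since $H$ is separable, this choice can be made measurably.

\begin{Theorem}[Clipped SVM]\label{thm:clipped}
Let the kernels be rich, $\lb_n\to0$ and $n\lb_n/\log n\to\infty$. Then, for every $s$ and every $\P$, almost surely
\[
 \limsup_{n\to\infty}\cR_\P(T_{\hat c_n}\hat g_n)\le\cR^*_{\P,\cA} .
\]
\end{Theorem}

Clipping is a standard device in the analysis of SVMs, see \citet[\S\,7.4]{SteinwartChristmann2008}, and the proof of Theorem \ref{thm:clipped} uses standard tools. Its interest lies in the contrast with Theorem \ref{thm:exact}: a predictor which is additive up to clipping achieves what no exactly additive predictor can.

\section{Examples}\label{sec:examples}

\subsection{Dependent input variables}

Let $X_1$ be Cauchy distributed, $X_2=X_1+Z$, and $Y=X_2-X_1+E$. Here $Z$ is standard normal, $E$ is standard Cauchy, and $X_1,Z,E$ are independent. The conditional median $x_2-x_1$ is integrable. Since $(X_1,X_2)$ has a positive density, the components of the median are unique up to constants, and they are not integrable. So the theorems of \citet{ChristmannHable2010} do not cover this function. By Theorem \ref{thm:quantile}, the SVM with a sum of two Gaussian kernels converges to it.

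For $s\ge3$, condition (\ref{tail}) trades the two heaviest tails against the third.
\begin{itemize}
\item \emph{Equal tails.} If all $G_j$ are equal, the condition reads $\liminf_{t\to\infty}tG_1(t)=0$. Cauchy tails just fail.
\item \emph{Two unrestricted components.} Let $G_3=\dots=G_s$. Then (\ref{tail}) holds for all $G_1,G_2$ if and only if $\int_0^\infty G_3<\infty$. Sufficiency follows from dominated convergence. If the integral diverges, take $G_1(t)=G_2(t)=G_3(a(t))$, where $a(t)\le t$ increases to infinity so slowly that $\int_{a(t)}^tG_3\ge1$ for large $t$.
\item \emph{Two polynomial tails.} Let $G_1(t)=G_2(t)=t^{-\alpha}$ for large $t$, where $0<\alpha<1$, and let $G_3=\dots=G_s$. If $G_3(t)=o(1/(t\log t))$, the integral in (\ref{tail}) is eventually at most $t^{-\alpha/2}+\int_{t^{\alpha/2}}^tG_3$, which tends to $0$. Here all components may be non-integrable. If $G_3(t)=1/(t\log t)$, the integral is eventually at least $\int_{t^\alpha}^tG_3=\log(1/\alpha)$, and (\ref{tail}) fails.
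\end{itemize}

\subsection{Independent input variables}

Independence permits much heavier tails, but it does not remove the obstruction. The critical exponent drops from $1$ to $1/3$.

\begin{Proposition}\label{prop:independent}
(a) If the input variables are independent and $\mu_j(|f_j|>t)=o(t^{-1/3})$ for all $j$, then $\Lambda_\P(f_1,\dots,f_s)=0$.

(b) Let $X_1,X_2,X_3$ be independent real random variables with $\P(X_j=0)=c$ and $\P(X_j=2^m)=\P(X_j=-2^m)=c\,2^{-m/3}$ for $m=0,1,\dots$, where $c$ is the normalizing constant. Let $\cY=\{-1,1\}$,
\[
 \P(Y=1\,|\,x)=\frac1{1+e^{-(x_1+x_2+x_3)}},\qquad L(y,t)=\log(1+e^{-yt}).
\]
Then $\cR^*_{\P,\cB}>\cR^*_{\P,\cA}=\cR^*_\P$.
\end{Proposition}

Part (b) is a correctly specified linear logistic model, with independent inputs whose tails have order $t^{-1/3}$. No SVM with a sum of bounded kernels approaches its Bayes risk, however the kernels and $\lb_n$ are chosen. By Theorem \ref{thm:optimal}, every other additive method fails on some recoding of this model, and recodings preserve independence.

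\section{Discussion}\label{sec:discussion}

The integrability assumption in the consistency theorem for additive SVMs can be dropped for two components. In general it can be replaced by (\ref{tail}), and by no weaker condition on tail bounds. Beyond this condition, the difficulty lies in the additive form of the prediction and not in the SVM. Theorems \ref{thm:consistency} to \ref{thm:exact} concern the unmodified SVM, so the robustness bounds of \citet{ChristmannHable2010} continue to apply.

Three limitations should be noted. First, Theorem \ref{thm:exact} characterizes models given by tail bounds; for an individual distribution, $\Lambda_\P=0$ is only shown to be sufficient. Second, Theorem \ref{thm:quantile} still requires the quantile function itself to be integrable. Third, problem (\ref{clipped}) is not convex, and we make no claim about its computational cost.

\appendix
\section*{Appendix: Proofs}

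\begin{proof}[Proof of Theorem \ref{thm:limit}]
Fix $\lb,u>0$ and put $\Delta:=|L|_1\|k\|_\infty(4+\sqrt{2u})/\sqrt n$. We may assume $\Delta>0$. Let $g$ minimize the continuous and strongly convex function $F(f):=\cR_\P(f)+\lb\|f\|_H^2$ on $H$, let $F_n$ be its empirical version, and put $r:=2\Delta/\lb$. Consider
\[
 S:=\sup_{\|f-g\|_H\le r}\big|(F-F_n)(f)-(F-F_n)(g)\big| .
\]
Symmetrization and the contraction inequality \citep[Theorem 4.12]{LedouxTalagrand1991} give $\Ex S\le4|L|_1\|k\|_\infty r/\sqrt n$. Changing one observation changes $S$ by at most $2|L|_1\|k\|_\infty r/n$. By the bounded differences inequality, $S\le\Delta r$ with probability at least $1-e^{-u}$.

On this event, $\|f-g\|_H=r$ implies $F_n(f)-F_n(g)\ge\lb r^2-\Delta r>0$. By convexity, the minimizer $f_{\D_n,\lb}$ of $F_n$ lies in the ball, and so $F(f_{\D_n,\lb})\le F(g)+\Delta r$. Hence, for all $h\in H$,
\[
 \cR^*_{\P,H}\le\cR_\P(f_{\D_n,\lb})\le\cR_\P(h)+\lb\|h\|_H^2+2\Delta^2/\lb .
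\]
Take $\lb=\lb_n$. The choice $u=\sqrt{n\lb_n}$ gives convergence in probability. The choice $u=2\log n$ and the Borel--Cantelli lemma give almost sure convergence.
\end{proof}

The proof of Theorem \ref{thm:consistency} rests on the following lemma. Up to an explicit error, clipping the summands shrinks the sum towards zero.

\begin{Lemma}\label{lem:clip}
Let $a_1,a_2,\dots$ be real numbers of which at most $s$ are nonzero, let $M_1\ge M_2\ge\dots$ be their ordered absolute values, and let $t>0$. There is a $\vartheta\in[0,1]$ with
\[
 \Big|\sum_jT_{st}a_j-\vartheta\sum_ja_j\Big|\le s^2\min\{M_3,t\}\,\mathbf 1_{\{M_2>t\}} .
\]
\end{Lemma}

\begin{proof}
Assume $|a_j|=M_j$ and put $c:=st$.

If $M_2\le t$, only $a_1$ can be changed by $T_c$, and $z:=\sum_{j\ge2}a_j$ satisfies $|z|\le c$. For $a_1>c$ we have $0\le c+z\le a_1+z$, and the case $a_1<-c$ is symmetric. So the left-hand side vanishes for a suitable $\vartheta$.

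Let $M_3\le t<M_2$. As $T_c$ is odd, nondecreasing and $1$-Lipschitz,
\[
 T_ca_1+T_ca_2=T_ca_1-T_c(-a_2)=\vartheta(a_1+a_2)
\]
for some $\vartheta\in[0,1]$. The left-hand side of the assertion is then $(1-\vartheta)|\sum_{j\ge3}a_j|\le sM_3$.

If $M_3>t$, take $\vartheta=0$ and use $|\sum_jT_ca_j|\le s^2t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
By Theorem \ref{thm:limit}, it suffices to prove (\ref{gap}). We may assume $\cR_\P(f)<\infty$. Put
\[
 g:=\sum_{j\notin J}f_j,\qquad h:=\sum_{j\in J}f_j,\qquad h_t:=\sum_{j\in J}T_{st}f_j ,
\]
and let $\tilde h_t(x)$ be the point nearest to $h_t(x)$ in the interval with endpoints $0$ and $h(x)$. By (\ref{admissible}), $g+h_t$ lies in the $L_1(\P_\cX)$-closure of $H$. Hence (\ref{lip}) and Lemma \ref{lem:clip} yield
\[
 \cR^*_{\P,H}\le\cR_\P(g+h_t)\le\cR_\P(g+\tilde h_t)+s^2|L|_1\,\Ex_\P\big[\min\{M_3,t\}\mathbf 1_{\{M_2>t\}}\big].
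\]
The value $g(x)+\tilde h_t(x)$ lies between $g(x)$ and $f(x)$, and it equals $f(x)$ for large $t$. By convexity,
\[
 \Ls\big(x,y,g(x)+\tilde h_t(x)\big)\le|L|_1|g(x)|+\max\{\Ls(x,y,f(x)),0\},
\]
and the right-hand side is integrable. Fatou's lemma gives $\limsup_{t\to\infty}\cR_\P(g+\tilde h_t)\le\cR_\P(f)$. Letting $t\to\infty$ along a sequence which realizes $\Lambda_\P$ proves (\ref{gap}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quantile}]
The minimizers of the convex function $C_x(t):=\int\Ls(x,y,t)\,\P(dy|x)$ are the $\tau$-quantiles of $\P(\cdot|x)$. Hence $\cR^*_{\P,H}\ge\cR_\P(f^*_\tau)>-\infty$, and Theorem \ref{thm:consistency} with $\cF=H\cup\{f_\tau^*\}$ shows $\cR_\P(\svm)\to\cR_\P(f^*_\tau)$. For $\ve>0$, uniqueness implies that
\[
 \gamma_\ve(x):=\min\big\{C_x(f^*_\tau(x)-\ve),\,C_x(f^*_\tau(x)+\ve)\big\}-C_x(f^*_\tau(x))
\]
is almost surely positive. By convexity and Markov's inequality, for $h\in H$ and $a>0$,
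\[
 \P_\cX(|h-f^*_\tau|>\ve)\le\P_\cX(\gamma_\ve<a)+a^{-1}\big(\cR_\P(h)-\cR_\P(f^*_\tau)\big).
\]
Insert $h=\svm$ and let $n\to\infty$, then $a\to0$, and then $\ve\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
We use the unshifted risk $\rho(f):=\int L(y,f(x))\,d\P\in[0,\infty]$, which differs from $\cR_\P(f)$ by a finite constant. The unshifted risk of $f$ under $\P_\theta$ is $\rho(f\circ\theta)$. Put $\rho_\cB:=\inf_{f\in\cB}\rho(f)$. The idea is that a risk below $\rho_\cB$ requires a cancellation which a small change of the recoding destroys.

\medskip\noindent
\emph{Step 1: cancellation.} For $g\in\cA$ and $J\subset\{1,\dots,s\}$, write $g_J:=\sum_{j\in J}g_j$. Then
\begin{equation}\label{cancel}
 \rho(g)<\rho_\cB\quad\Longrightarrow\quad\rho(g_J)=\infty\ \text{ for some }J .
\end{equation}
Indeed, $\sum_jT_tg_j(x_j)$ lies between $\min_Jg_J(x)$ and $\max_Jg_J(x)$. By convexity, its loss is at most $\sum_JL(y,g_J(x))$. If all $\rho(g_J)$ are finite, dominated convergence gives $\rho(g)=\lim_{t\to\infty}\rho(\sum_jT_tg_j)\ge\rho_\cB$.

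\medskip\noindent
\emph{Step 2: reduction by Baire's theorem.} Let $\Theta$ be the set of recodings, modulo equality almost everywhere, with the metric $d(\theta,\theta'):=\sum_j\mu_j(\theta_j\ne\theta'_j)$. This space is complete. Indeed, a Cauchy sequence has a subsequence whose coordinates are eventually constant at almost every point, and the limit inherits injectivity on a set of full measure. For measurable $f$ and $c>0$,
\begin{equation}\label{lsc}
 \rho(f\circ\theta')\ge\int\min\{L(y,f(\theta(x))),c\}\,d\P-c\,d(\theta,\theta'),
\end{equation}
so $\theta\mapsto\rho(f\circ\theta)$ is lower semicontinuous. Moreover, for all measurable sets $A$ of data sets,
\begin{equation}\label{tv}
 |\P^n_\theta(A)-\P^n_{\theta'}(A)|\le n\,d(\theta,\theta').
\end{equation}

Fix $n\in\N$ and rational numbers $0\le r<\rho_\cB$ and $\gamma>0$. Define
\[
 E(\theta):=\{D\in(\cX\times\cY)^n:\rho(\hat f_D\circ\theta)\le r\},\qquad
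 \Theta_{n,r,\gamma}:=\{\theta:\P_\theta^n(E(\theta))\ge\gamma\}.
\]
The set $E(\theta)$ is measurable by Tonelli's theorem. If $\theta^{(p)}\to\theta$, lower semicontinuity gives $\limsup_pE(\theta^{(p)})\subset E(\theta)$. Together with (\ref{tv}), this shows that $\Theta_{n,r,\gamma}$ is closed. We will show that its interior is empty. By Baire's theorem, there are then recodings arbitrarily close to the identity which lie in none of these countably many sets, and this is the assertion.

Fix $\theta\in\Theta$ and $\delta\in(0,1)$, and put $\Q:=\P^n_\theta$. It suffices to find $\theta'\in\Theta$ with
\begin{equation}\label{goal}
 d(\theta,\theta')\le2\delta\qquad\text{and}\qquad\Q(E(\theta'))\le2\delta ,
\end{equation}
because (\ref{tv}) then gives $\P^n_{\theta'}(E(\theta'))\le2(n+1)\delta$, which is less than $\gamma$ for small $\delta$.

\medskip\noindent
\emph{Step 3: the atoms.} Let $A_j$ be the countable set of atoms of $\mu_j$, and put $N_j:=\cX_j\setminus A_j$. The space $\cX_j$ is Borel isomorphic to $[0,1]^2$, so it splits into uncountably many uncountable Borel sets. Choose two of them, $C_j$ and $C_j'$, which are null sets for the distribution of $\theta_j(X_j)$.

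The random variables $D\mapsto\hat f_{D,j}(z)$, $z\in C_j$, form an uncountable family in the space $L_0(\Q)$, which is separable for convergence in probability. Hence there are distinct points $z_{j,1},z_{j,2},\dots\in C_j$ along which they converge in probability and, after passing to a subsequence, almost surely. In particular, $\sup_p|\hat f_{D,j}(z_{j,p})|<\infty$ for $\Q$-almost every $D$.

Choose a subset of $A_j$ which contains all but finitely many atoms and has mass at most $\delta/s$. Redefine $\theta_j$ so that it maps this subset injectively into $\{z_{j,p}:p\in\N\}$. We obtain a recoding $\bar\theta$ with $d(\theta,\bar\theta)\le\delta$ such that, for $\Q$-almost every $D$,
\begin{equation}\label{atoms}
 \hat f_{D,j}\circ\bar\theta_j\ \text{ is bounded on }A_j,\qquad1\le j\le s .
\end{equation}

By monotone convergence, there is an $\eta\in(0,\delta]$ such that the set
\[
 W:=\Big\{D\notin E(\bar\theta):\int\min\{L(y,\hat f_D(\bar\theta(x))),\eta^{-1/2}\}\,d\P-\eta^{1/2}\le r\Big\}
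\]
has $\Q(W)\le\delta$. By (\ref{lsc}),
\begin{equation}\label{nearby}
 d(\bar\theta,\theta')\le\eta\quad\Longrightarrow\quad E(\theta')\subset E(\bar\theta)\cup W .
\end{equation}

\medskip\noindent
\emph{Step 4: the non-atomic parts.} If $\mu_j(N_j)>0$, let $\bar\mu_j$ be the normalized restriction of $\mu_j$ to $N_j$. The space $(N_j,\bar\mu_j)$ is isomorphic to $\{0,1\}^\Z$ with the fair coin measure \citep[Theorem 17.41]{Kechris1995}. It therefore carries a measure preserving and mixing Borel bijection $\sigma_j$, which corresponds to the shift. Choose a Borel set $S_j\subset N_j$ with $\bar\mu_j(S_j)=\eta/s$ and a Borel injection $\iota_j:S_j\to C'_j$. For $m=(m_1,\dots,m_s)\in\N^s$, define
\[
 \theta^m_j(x_j):=
 \begin{cases}
 \iota_j(\sigma_j^{m_j}x_j)&\text{if }x_j\in\sigma_j^{-m_j}S_j,\\
 \bar\theta_j(x_j)&\text{otherwise.}
 \end{cases}
\]
If $\mu_j(N_j)=0$, put $\theta_j^m:=\bar\theta_j$ and omit all terms involving $N_j$ below. Then $\theta^m$ is a recoding with $d(\bar\theta,\theta^m)\le\eta$.

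Fix $D\in E(\bar\theta)$ satisfying (\ref{atoms}), and put $g_j:=\hat f_{D,j}\circ\bar\theta_j$. By (\ref{cancel}), there is a $J$ with $\rho(g_J)=\infty$. Choose $K$ so large that, for all $j$, $|g_j|\le K$ on $A_j$ and the set $S_j':=\{z\in S_j:|\hat f_{D,j}(\iota_j(z))|\le K\}$ has positive measure. Let $B_j:=N_j\setminus S_j$ for $j\in J$ and $B_j:=S'_j$ for $j\notin J$. On the set
\[
 V_m:=\prod_{j=1}^s\big(A_j\cup\sigma_j^{-m_j}B_j\big),
\]
the $j$-th component of $\hat f_D\circ\theta^m$ equals $g_j$ if $j\in J$, and it is bounded by $K$ otherwise. Hence, for every $c>0$,
\[
 \rho(\hat f_D\circ\theta^m)\ge\int\mathbf 1_{V_m}(x)\min\{L(y,g_J(x)),c\}\,d\P-sK|L|_1 .
\]
Since $\sigma_j$ is mixing, the indicator function of $A_j\cup\sigma_j^{-m_j}B_j$ converges to $\mathbf 1_{A_j}+\bar\mu_j(B_j)\mathbf 1_{N_j}$ in the weak$^*$ topology of $L_\infty(\mu_j)$ as $m_j\to\infty$. By conditioning on $x_j$, the same holds in $L_\infty(\P)$. Let $m_s,\dots,m_1$ tend to infinity one after the other. The iterated limit of the last integral is then at least
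\[
 \prod_j\bar\mu_j(B_j)\cdot\int\min\{L(y,g_J(x)),c\}\,d\P .
\]
The product is positive, and the integral tends to $\rho(g_J)=\infty$ as $c\to\infty$. Consequently,
\[
 \liminf_{m_1\to\infty}\cdots\liminf_{m_s\to\infty}\rho(\hat f_D\circ\theta^m)=\infty .
\]
Thus the corresponding iterated upper limit of $\mathbf 1_{E(\theta^m)}(D)$ is $0$ for $\Q$-almost every $D\in E(\bar\theta)$. Applying Fatou's lemma $s$ times, we find an $m$ with $\Q(E(\theta^m)\cap E(\bar\theta))\le\delta$. By (\ref{nearby}), $\theta':=\theta^m$ satisfies (\ref{goal}).
\end{proof}

For Theorem \ref{thm:exact}, we need a distribution under which bounded components do not suffice. Let $e_1,\dots,e_s$ be the unit vectors of $\Z^s$, and put $\Pi:=\{x\in\Z^s:x_1+\dots+x_s=0\}$. The function $x_1+\dots+x_s$ vanishes on $\Pi$ and equals $1$ at $e_1$. The next proposition shows that bounded additive functions cannot imitate this.

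\begin{Proposition}\label{prop:measure}
If (\ref{tail}) fails, there is a finite measure $\nu$ on $\Pi$ with $\nu(|x_j|>t)=O(G_j(t))$ for all $j$ such that
\begin{equation}\label{rigid}
 |\phi(e_1)|\le\int|\phi|\,d\nu
\end{equation}
for every additive function $\phi$ on $\Z^s$ with bounded components.
\end{Proposition}

\begin{proof}
Necessarily $s\ge3$. Write $\phi(x)=\phi(0)+\sum_j\phi_j(x_j)$ with $\phi_j(0)=0$. We compare the slopes $\phi_j(b)/b$ along larger and larger scales $b$, using only values of $\phi$ on $\Pi$.

\medskip\noindent
\emph{Step 1: comparing two scales.} Let $1\le b\le a$ be powers of two and $N:=a/b$. Let $i,j,l$ be distinct indices, and let $l'\ne j$. Then
\begin{align*}
 \phi_i(a)-N\phi_l(b)&=\sum_{p=1}^N\Big[\phi\big(pb(e_i-e_j)\big)-\phi\big((p-1)be_i-pbe_j+be_l\big)\Big],\\
 \phi_{l'}(a)-\phi_i(a)&=\phi\big(a(e_{l'}-e_j)\big)-\phi\big(a(e_i-e_j)\big).
\end{align*}
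All arguments on the right lie in $\Pi$. Let $\alpha$ be the average of the Dirac measures at the $2N$ arguments in the first line, and let $\beta$ be the average for the two arguments in the second line. Dividing by $a$ gives
\begin{equation}\label{scales}
 \Big|\frac{\phi_l(b)}b-\frac{\phi_{l'}(a)}a\Big|\le\frac2b\int|\phi|\,d\alpha+\frac2a\int|\phi|\,d\beta .
\end{equation}

\medskip\noindent
\emph{Step 2: choosing the scales.} For $u\in(0,1]$, let $q_j(u)$ be the length of the interval $\{r\ge0:G_j(r)\ge u\}$. The function $q_j$ is finite and nonincreasing, and
\begin{equation}\label{inverse}
 q_j(u)>t\ \Longrightarrow\ G_j(t)\ge u\ \Longrightarrow\ q_j(u)\ge t .
\end{equation}
For fixed $u$ these intervals are nested. So the function $q_{(p)}$ obtained in the same way from $G_{(p)}$ is the pointwise $p$-th largest of $q_1,\dots,q_s$. By Fubini's theorem and the failure of (\ref{tail}), there are $\eta>0$ and $t_*\ge1$ such that, for all $t\ge t_*$,
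\begin{equation}\label{failure}
 \int_0^{G_{(2)}(t)}\min\{q_{(3)}(w),t\}\,dw=\int_0^t\min\{G_{(2)}(t),G_{(3)}(r)\}\,dr\ge18\eta .
\end{equation}
As $G_{(2)}(t)\to0$, the function $q_{(3)}$ is not integrable at $0$. Neither is
\[
 q(u):=\min\{q_{(3)}(u),\eta/u\}.
\]
Otherwise monotonicity would give $uq(u)\to0$, and hence $q=q_{(3)}$ near $0$. We can therefore choose $u_1>u_2>\dots$ with $u_m\to0$, $q(u_1)\ge t_*$, and
\[
 \int_{I_m}q(u)\,du=\eta,\qquad I_m:=(u_{m+1},u_m].
\]
We claim that
\begin{equation}\label{key}
 q(v)\le q_{(2)}(u)\qquad\text{for all }u\in I_m,\ v\in I_{m+1}.
\end{equation}
Put $t:=q(v)\ge t_*$, and note that $tu_{m+2}\le vq(v)\le\eta$. Suppose that $\min\{q_{(3)}(w),t\}>8q(w)$ for some $w\in(u_{m+2},u_m]$. Then $q(w)=\eta/w$. From $t>8\eta/w$ we get $u_{m+2}<w/8$. From $q_{(3)}(w)>8\eta/w$ we get $q(w')=\eta/w'$ for all $w'\in(w/8,w)$. This leads to the contradiction
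\[
 2\eta=\int_{u_{m+2}}^{u_m}q\ \ge\ \int_{w/8}^wq=\eta\log8>2\eta .
\]
So there is no such $w$, and
\[
 \int_0^{u_m}\min\{q_{(3)}(w),t\}\,dw\le tu_{m+2}+8\cdot2\eta\le17\eta .
\]
By (\ref{failure}), $G_{(2)}(t)>u_m\ge u$. Hence $q_{(2)}(u)\ge t$, which is (\ref{key}).

\medskip\noindent
\emph{Step 3: the measure.} For $u\le u_1$, let $b(u)$ be the power of two with $b(u)\le q(u)<2b(u)$. Rank the indices by decreasing values of $q_j(u)$, breaking ties by the index, and let $l(u)$ be the third one. Put
\[
 \psi(u):=\frac{\phi_{l(u)}(b(u))}{b(u)},\qquad
 K(u):=\{x\in\Pi:|x_j|\le q_j(u)\text{ for all }j\}.
\]
For $u\in I_m$ and $v\in I_{m+1}$, apply Step 1 with $b=b(u)$, $a=b(v)$, $l=l(u)$ and $l'=l(v)$. For $i$ and $j$, take the two indices ranked first at $u$, labelled by a fixed rule so that $j\ne l'$. Call the resulting measures $\alpha_{u,v}$ and $\beta_{u,v}$. They depend measurably on $(u,v)$ and do not depend on $\phi$.

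By (\ref{key}), $a\le\min\{q_i(u),q_j(u)\}\le\min\{q_i(v),q_j(v)\}$. Also $b\le q_l(u)$ and $a\le q_{l'}(v)$. Hence $\alpha_{u,v}$ is concentrated on $K(u)$, and $\beta_{u,v}$ is concentrated on $K(v)$.

Let $\pi_m$ be the probability measure on $I_m$ with density $q/\eta$, and put $\Psi_m:=\int\psi\,d\pi_m$. Integrate (\ref{scales}) with respect to $\pi_m(du)\,\pi_{m+1}(dv)$ and use $q<2b$. This gives $|\Psi_m-\Psi_{m+1}|\le\int|\phi|\,d\nu_m$, where
\[
 \nu_m:=\frac4\eta\int_{I_m}\int\alpha_{u,v}\,\pi_{m+1}(dv)\,du
       +\frac4\eta\int_{I_{m+1}}\int\beta_{u,v}\,\pi_m(du)\,dv .
\]
The measure $\nu':=\sum_m\nu_m$ has total mass at most $8u_1/\eta$. By the support properties and (\ref{inverse}),
\[
 \nu'(|x_j|>t)\le\frac8\eta\int_0^{u_1}\mathbf 1_{\{q_j(u)>t\}}\,du\le\frac8\eta\,G_j(t).
\]
The $\phi_j$ are bounded and $b(u)\to\infty$ as $u\to0$, so $\Psi_m\to0$. Therefore $|\Psi_1|\le\int|\phi|\,d\nu'$.

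Finally, for $v\in I_1$, apply Step 1 with $b=1$, $l=1$, $a=b(v)$, $l'=l(v)$ and $\{i,j\}=\{2,3\}$, $j\ne l'$. Only finitely many pairs $(a,l')$ occur. Integration with respect to $\pi_1$ gives a finitely supported measure $\nu''$ on $\Pi$ with $|\phi_1(1)-\Psi_1|\le\int|\phi|\,d\nu''$. Since $\phi(e_1)=\phi(0)+\phi_1(1)$, the measure $\nu:=\nu'+\nu''+\delta_0$ has the required properties.
\end{proof}

We also use an elementary fact. If a convex function $C:\R\to\R$ has a unique minimizer $t^*$, then for every $\ve>0$ there is a $c_\ve<\infty$ with
\begin{equation}\label{growth}
 |t-t^*|\le\ve+c_\ve\big(C(t)-C(t^*)\big)\qquad\text{for all }t\in\R .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i)$\Rightarrow$(ii). Let $f\in\cF_G(\P)$, and choose $C$ and $r_0$ such that $\mu_j(|f_j|>r)\le CG_j(r)$ for all $r\ge r_0$ and all $j$. We have
\begin{align}
 \Ex_\P\big[\min\{M_3,t\}\mathbf 1_{\{M_2>t\}}\big]&=\int_0^t\P(M_2>t,\,M_3>r)\,dr,\label{layer}\\
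 \P(M_2>t,\,M_3>r)&\le\sum_{i,j,l\text{ distinct}}\P\big(|f_i|>t,\,|f_j|>t,\,|f_l|>r\big).\label{union}
\end{align}
For $r_0\le r\le t$, each summand is at most $C\min\{G_i(t),G_j(t),G_l(r)\}$. This minimum is at most $G_{(2)}(t)$ and, by monotonicity, at most $G_{(3)}(r)$. Hence (\ref{layer}) is bounded by
\[
 r_0\,\P(M_2>t)+Cs^3\int_0^t\min\{G_{(2)}(t),G_{(3)}(r)\}\,dr .
\]
So $\Lambda_\P(f_1,\dots,f_s)=0$. Thus $H\subset\cF_G(\P)\subset\cF_0(\P)$, and Theorem \ref{thm:consistency} applies.

(ii)$\Rightarrow$(iii). The SVM, with its decomposition of minimal norm, is an additive learning method.

It remains to prove the last assertion, which contains (iii)$\Rightarrow$(i). Suppose that (\ref{tail}) fails. Take $\Q_0,\Q_1,t_0,t_1$ from the definition of regularity, and put $\kappa:=|t_0|+|t_1-t_0|$. By a change of variables, (\ref{tail}) also fails for the tail bounds $t\mapsto G_j(\kappa t)$. Let $\nu$ be the measure which Proposition \ref{prop:measure} provides for these, and let $\bar\nu$ be its normalization. Identify $\Z$ with a countable subset of each $\cX_j$, and define
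\[
 \P:=\tfrac12\,\bar\nu\otimes\Q_0+\tfrac12\,\delta_{e_1}\otimes\Q_1,\qquad
 f^*(x):=t_0+(t_1-t_0)(x_1+\dots+x_s).
\]
Here the constant $t_0$ is included in the first component, and the components are extended by zero outside $\Z$. The function $f^*$ equals $t_0$ on $\Pi$ and $t_1$ at $e_1$, so it is a Bayes function. Its components satisfy $|f_j^*(x_j)|\le\kappa\max\{1,|x_j|\}$, and therefore $f^*\in\cF_G(\P)$.

Suppose that $\phi^{(p)}\in\cB$ and $\cR_\P(\phi^{(p)})\to\cR_\P^*$. By (\ref{growth}), $\int|\phi^{(p)}-t_0|\,d\nu\to0$ and $\phi^{(p)}(e_1)\to t_1$. But (\ref{rigid}), applied to $\phi^{(p)}-t_0$, gives $\phi^{(p)}(e_1)\to t_0$, a contradiction. Hence $\delta:=\cR^*_{\P,\cB}-\cR^*_\P>0$.

Given an additive learning method, take the recoding $\theta$ from Theorem \ref{thm:optimal}. Passing to $\P_\theta$ preserves the distribution of $Y$, the gap $\delta$, and the joint distribution of the components of the Bayes function. So $\P_\theta$ has all the stated properties.
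\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clipped}]
For $c\le\ell_n$, the map $t\mapsto\Ls(x,y,T_ct)$ is $|L|_1$-Lipschitz, vanishes at $0$, and is bounded by $|L|_1\ell_n$. Comparison with $g=0$ in (\ref{clipped}) gives
\[
 \|\hat g_n\|_H^2\le r_n^2:=(|L|_1\ell_n+1)/\lb_n .
\]
Apply symmetrization, contraction and the bounded differences inequality for each $c$. With probability at least $1-\ell_nn^{-3}$,
\[
 \max_{c\le\ell_n}\ \sup_{\|g\|_H\le r_n}\big|\cR_\P(T_cg)-\cR_{\D_n}(T_cg)\big|
 \le\frac{4|L|_1\|k\|_\infty r_n}{\sqrt n}+|L|_1\ell_n\sqrt{\frac{6\log n}n}.
\]
The right-hand side tends to $0$, so the left-hand side does so almost surely. On this event, since $\ell_n\to\infty$, $r_n\to\infty$ and $\lb_n\to0$,
\[
 \limsup_{n\to\infty}\cR_\P(T_{\hat c_n}\hat g_n)\le\inf_{c\in\N,\ h\in H}\cR_\P(T_ch).
\]
Let $f\in\cA$ with $\cR_\P(f)<\infty$. Each $f_j$ is a limit in probability of bounded functions and hence, by richness, of functions in $H_j$. So there are $h_p\in H$ with $h_p\to f$ in probability. Then $T_ch_p\to T_cf$ in $L_1(\P_\cX)$, and the infimum is at most $\cR_\P(T_cf)$ for every $c$. By convexity, $\Ls(x,y,T_cf(x))\le\max\{\Ls(x,y,f(x)),0\}$. Fatou's lemma now gives $\limsup_{c\to\infty}\cR_\P(T_cf)\le\cR_\P(f)$.
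\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:independent}]
(a) Put $p(t):=\max_j\mu_j(|f_j|>t)$. By (\ref{union}) and independence, (\ref{layer}) is at most $s^3p(t)^2\int_0^tp(r)\,dr=o(t^{-2/3})\,O(t^{2/3})$, which tends to $0$.

(b) The log-odds $x_1+x_2+x_3$ is the unique minimizer of the conditional risk at every $x$. Thus $\cR^*_{\P,\cA}=\cR_\P^*$, and this number is finite. Let $\phi\in\cB$ be written as in the proof of Proposition \ref{prop:measure}. For $b=2^m$,
\[
 \frac{\phi_1(2b)}{2b}-\frac{\phi_1(b)}b
 =\frac{\phi(2b,-2b,0)-\phi(b,-2b,b)+\phi(0,-b,b)-\phi(b,-b,0)}{2^{m+1}} .
\]
Each of the four points lies in $\Pi\setminus\{0\}$ and has probability at least $c^32^{-m-1}$. As $m$ varies, no point occurs more than twice. The origin has probability $c^3$. Summing over $m\ge0$ and using that $\phi_1$ is bounded, we obtain
\[
 |\phi(e_1)|\le2c^{-3}\int_\Pi|\phi|\,d\P_\cX .
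\]
If $\phi^{(p)}\in\cB$ and $\cR_\P(\phi^{(p)})\to\cR^*_\P$, then (\ref{growth}) gives $\int_\Pi|\phi^{(p)}|\,d\P_\cX\to0$ and $\phi^{(p)}(e_1)\to1$. This contradicts the last inequality.
\end{proof}

\end{document}
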